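# Branch-and-Bound for the Stable Set Problem on Random Graphs: Cliques, Ellipsoids and the Theta Number

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much linear, ellipsoidal and semidefinite relaxations can shrink a branch-and-bound tree for the stable set problem on the random graph $G(n,p)$. We assume that $p\le 1/2$, that $np\to\infty$, and that one branches on variables, chosen in the best possible way. With high probability, the smallest tree that proves optimality has
$$i(G)\,\exp\big(-(c+o(1))(\ln\ln np)^2/q\big)$$
leaves, where $i(G)$ is the number of stable sets and $q=-\ln(1-p)$. The constant $c$ is $1/2$ if one merely counts the free vertices. It is still $1/2$ with all clique inequalities and any polynomial number of Fujie–Tamura ellipsoids. It is $2$ if the Lovász theta number is computed at every node. We also find the trade-off between $c$ and the number of ellipsoids. In particular, for fixed $0<\delta<1$, the best family of $i(G)^{1-\delta}$ ellipsoids gives only $c=9/8$.

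**Keywords:** stable set problem, branch-and-bound, semidefinite programming, random graphs.

## 1 Introduction

A *stable set* in a graph $G=(V,E)$ is a set of vertices no two of which are adjacent. In the *stable set problem* (SSP), one seeks a stable set of the largest possible size, $\alpha(G)$.

Giandomenico, Letchford, Rossi and Smriglio [11] drew attention to a puzzle: mathematical programming algorithms for the SSP have done little better than simple implicit enumeration. They suggested that linear programming (LP) bounds are too weak and semidefinite programming (SDP) bounds too expensive. Their remedy was to compute, at the root node, one ellipsoid that yields the Lovász theta bound, and to use it throughout the search. They also proposed two extensions: using a family of ellipsoids, and recomputing the ellipsoid after branching.

This raises three questions. How many nodes does the theta bound save? How much of that saving does a root ellipsoid retain? How many ellipsoids are needed to retain all of it?

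We answer these questions asymptotically for the random graph $G(n,p)$, with $p\le1/2$ and $np\to\infty$, and for trees that branch on variables. Plain enumeration has one leaf for each of the $i(G)$ stable sets. With high probability, the best tree for each relaxation below is smaller by a factor of $\exp((c+o(1))(\ln\ln np)^2/q)$, where $q=-\ln(1-p)$.

| Relaxation | $c$ |
|---|---|
| Counting the free vertices | $1/2$ |
| All clique inequalities | $1/2$ |
| Cliques and polynomially many ellipsoids | $1/2$ |
| Cliques and the best $i(G)^{1-\delta}$ ellipsoids, for fixed $0<\delta<1$ | $9/8$ |
| Theta number at every node | $2$ |
| Theta number and a fixed number of Lovász–Schrijver rounds | $2$ |

The ellipsoids are those of Fujie and Tamura [10], as in [11]. Both the ellipsoids and the branching variables may be chosen with full knowledge of $G$, and a fixed number of rounds of Chvátal–Gomory cuts changes none of the constants.

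All of these trees have $i(G)^{1-o(1)}$ leaves, which accounts for the puzzle in this model. The theta bound nevertheless beats the LP bounds by a factor that is exponential in $1/p$. To keep its full advantage, one needs $i(G)^{1-o(1)}$ ellipsoids, which on a logarithmic scale is one per leaf. We also treat trees that prove only an approximate upper bound on $\alpha(G)$. There, the LP and SDP trees can differ in the leading term of the exponent.

Section 2 reviews earlier work, and Section 3 states the results. Section 4 estimates the bounds at a single node, and Section 5 converts these estimates into tree sizes. Families of ellipsoids are treated in Section 6, and Section 7 lists some open questions.

## 2 Literature Review

Throughout, $n=|V|$, and $\mathbf 1_T$ is the incidence vector of $T\subseteq V$. For a matrix $M$, we write $M[U]$ for the principal submatrix indexed by $U$ and $\|M\|$ for the spectral norm. We abbreviate "positive semidefinite" to "psd", and "with probability tending to one" to "whp".

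### 2.1 Relaxations and ellipsoids

The convex hull of the incidence vectors of stable sets is $\mathrm{STAB}(G)$. The polytope defined by the non-negativity and clique inequalities is $\mathrm{QSTAB}(G)$. The *theta body* $\mathrm{TH}(G)$ consists of the vectors $x$ for which some symmetric matrix $X$ satisfies
$$X-xx^T\succeq0,\qquad \operatorname{diag}(X)=x,\qquad X_{ij}=0\quad(\{i,j\}\in E).\tag{1}$$
We have $\mathrm{STAB}(G)\subseteq\mathrm{TH}(G)\subseteq\mathrm{QSTAB}(G)$, and the maximum of $\sum_ix_i$ over $\mathrm{TH}(G)$ is the theta number $\theta(G)$ [12, 17].

Let $Q$ be a psd matrix with diagonal $\lambda$, such that $Q_{ij}=0$ whenever $i$ and $j$ are distinct and non-adjacent. By an *ellipsoid* we always mean a set of the form
$$\{x\in\mathbb R^n:\ x^TQx\le\lambda\cdot x\},\tag{2}$$
which may be unbounded. Fujie and Tamura [10] proved that the intersection of all ellipsoids is $\mathrm{TH}(G)$. For a single objective, one ellipsoid is enough:

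**Theorem 1 (Giandomenico et al. [11])** *For every graph $G$, there is an ellipsoid over which the maximum of $\sum_ix_i$ is $\theta(G)$.*

Such an ellipsoid is called *optimal*.

We use two standard ways to strengthen a compact convex set $P\subseteq[0,1]^n$. Its *Chvátal closure* is defined by the inequalities $c\cdot x\le\lfloor b\rfloor$ for which $c$ is integral and $c\cdot x\le b$ is valid for $P$. We write $P^{(r)}$ for the result of taking this closure $r$ times. The Lovász–Schrijver set $N_+(P)$ [18] consists of the vectors $x$ for which some $X\succeq xx^T$, with diagonal $x$, has columns satisfying $X_i\in x_iP$ and $x-X_i\in(1-x_i)P$ for all $i$. Neither operation removes integer points.

### 2.2 Random graphs

Let $G=G(n,p)$, with $p\le1/2$ and $np\to\infty$. It is known [9, 13] that whp
$$\alpha(G)=(2+o(1))\,\frac{\ln np}{-\ln(1-p)}.\tag{3}$$
The theta number is much larger, being of order $\sqrt{n/p}$. See Juhász [14], Coja-Oghlan [7] and, for sharper recent estimates, Potechin and Xu [20]. Feige and Krauthgamer [8] analysed repeated application of $N_+$ when $p=1/2$.

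The study of enumeration on random graphs goes back to Chvátal [5], who proved exponential lower bounds for sparse graphs. For constant $p$, Pittel [19] placed the cost of a class of recursive algorithms between $n^{(1/4-\epsilon)\log n}$ and $n^{(1/2+\epsilon)\log n}$, with logarithms to base $1/(1-p)$. Banderier et al. [2] found precise asymptotics for the expected cost of enumeration without bounding, and Bourgeois et al. [4] studied one particular branch-and-bound algorithm. Lower bounds that are tight up to a constant factor in the exponent are known for tree-like resolution [3] and regular resolution [1].

These results do not distinguish between the relaxations considered here. For that, one needs matching upper and lower bounds on the best possible tree, accurate well beyond the leading term of the exponent.

### 2.3 Submatrices of small norm

Let $\|M\|_{\infty\to1}$ be the maximum of $y^TMz$ over sign vectors $y$ and $z$. We need the following consequence of Grothendieck's factorisation theorem.

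**Theorem 2 (see Tropp [21, Proposition 5.4])** *Every symmetric matrix $M$ of order $u$ has a principal submatrix of order at least $u/2$ and spectral norm at most $4\|M\|_{\infty\to1}/u$.*

The idea of applying such a factorisation repeatedly to a sparse random graph is taken from Le, Levina and Vershynin [16].

## 3 Main Results

### 3.1 Branch-and-bound trees

For $W\subseteq V$, let $F(W)$ be the set of vertices outside $W$ that have no neighbour in $W$. A *node* is a pair $(T,R)$, where $T$ is a stable set and $R\subseteq F(T)$. The variables in $T$ are fixed to one, those in $R$ are free, and the others are fixed to zero. The root is $(\emptyset,V)$, and branching on $v\in R$ creates the children
$$\big(T\cup\{v\},\,R\cap F(\{v\})\big)\qquad\text{and}\qquad\big(T,\,R\setminus\{v\}\big).$$

Given a relaxation $P\supseteq\mathrm{STAB}(G)$, the *bound* at a node is the maximum of $\sum_ix_i$ over the points of $P$ that respect the fixings. Bounds cannot increase as one descends the tree.

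For an integer $k\ge\alpha(G)$, let $\tau(P,k)$ be the minimum number of leaves in a tree whose leaves all have bound less than $k+1$. Such a tree proves that $\alpha(G)\le k$. The *saving* over plain enumeration is
$$\operatorname{sav}(P,k)=\ln\frac{i(G)}{\tau(P,k)}.$$

For $P=[0,1]^n$, the bound at $(T,R)$ is $|T|+|R|$. For $P=\mathrm{TH}(G)$, it is $|T|+\theta(G[R])$. The latter choice therefore models solving the SDP, or recomputing an optimal ellipsoid, at every node.

### 3.2 Tree sizes

From now on, $G=G(n,p)$ with $p=p(n)\le1/2$ and $np\to\infty$. We set
$$q=-\ln(1-p),\qquad D=1/q,\qquad d=n/D,\qquad \ell=\ln d.$$
Then $D>1$, $D\le1/p\le2D$, $\ln n\le D\ell$ for large $n$, and $d$ has the order of the average degree.

The size of $k$ is described by a sequence $\kappa=\kappa(n)\ge1.8\,\ell$. We call an integer $k$ *admissible* if $k\ge\alpha(G)$ and $\kappa D\le k\le2\kappa D$. By (3), the value $k=\alpha(G)$ is whp admissible for $\kappa=1.8\,\ell$. Larger values of $\kappa$ correspond to weaker upper bounds on $\alpha(G)$.

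**Theorem 3** *Fix $0<\gamma<1/2$ and an integer $r\ge0$, and let $1.8\,\ell\le\kappa\le d^\gamma$. Then whp the following hold for every admissible $k$.*

*(a) If $\mathrm{QSTAB}(G)^{(r)}\subseteq P\subseteq[0,1]^n$, then $\operatorname{sav}(P,k)=(\tfrac12+o(1))\,D\ln^2\kappa$.*

*(b) If $\big(N_+^r(\mathrm{TH}(G))\big)^{(r)}\subseteq P\subseteq\mathrm{TH}(G)$, then $\operatorname{sav}(P,k)=(2+o(1))\,D\ln^2\kappa$.*

For a family $\mathcal E$ of ellipsoids, let $P_{\mathcal E}$ be the intersection of $\mathrm{QSTAB}(G)$ with all members of $\mathcal E$.

**Theorem 4** *For every $\delta>0$ there is a $\gamma>0$ with the following property. Fix an integer $r\ge0$, let $1.8\,\ell\le\kappa\le d^\gamma$, and let $s=s(n)$ satisfy $1\le s\le(\tfrac12-\delta)\ell$. Then whp, for every admissible $k$,*
$$\max_{|\mathcal E|\le d^{sD}}\operatorname{sav}\big(P_{\mathcal E}^{(r)},k\big)=(\tfrac12+o(1))\,D\ln^2(\kappa\sqrt s).$$

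We will see that $\ln i(G)=(\tfrac12+o(1))D\ell^2$ whp. Polynomially many ellipsoids are therefore covered by constant $s$, while $i(G)^{1-\delta}$ ellipsoids correspond to $s$ of order $\ell$. Taking $\kappa=1.8\,\ell$ gives the table in Section 1. For $s=\ell^\sigma$ with $0\le\sigma<1$, the constant is $c=(1+\sigma/2)^2/2$.

The ellipsoidal relaxations in [11] use one ellipsoid, or an outer approximation of it, together with clique inequalities and rounded tangent cuts. They contain $P_{\mathcal E}^{(1)}$ for a family with one member, and so they have $c=1/2$.

**Example 1:** Let $p=1/2$ and $k=\alpha(G)$. Then $i(G)=n^{(1/2+o(1))\log_2n}$, and all of the savings above are $O((\ln\ln n)^2)$. Even with an SDP at every node, the best tree is smaller than plain enumeration by a factor of only $n^{o(1)}$. $\square$

**Example 2:** Let $p=n^{-1/2}$ and $k=\alpha(G)$. The best tree that uses cliques and polynomially many ellipsoids is larger than the best SDP tree by a factor of $\exp((\tfrac32+o(1))\sqrt n\,(\ln\ln n)^2)$. This outweighs any polynomial cost per node. $\square$

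**Example 3:** Let $\kappa=d^\gamma$, with $0<\gamma<1/2$. The best tree for $\mathrm{QSTAB}(G)$ has $i(G)^{1-\gamma^2+o(1)}$ leaves, and the best tree for $\mathrm{TH}(G)$ has $i(G)^{1-4\gamma^2+o(1)}$. $\square$

## 4 Bounds at a Single Node

### 4.1 Boxes

Let $T$ be stable and $U\subseteq F(T)$. The *$\eta$-box at $(T,U)$* is the set of points $\mathbf 1_T+y$ with $0\le y\le\eta\mathbf 1_U$. If $P$ contains this box and $U\subseteq R$, then the bound at $(T,R)$ is at least $\eta|U|$.

The first lemma is a standard halving argument (compare [6]).

**Lemma 1** *If $P$ contains $\mathrm{STAB}(G)$ and the $\eta$-box at $(T,U)$, then $P^{(r)}$ contains the $2^{-r}\eta$-box at $(T,U)$.*

**Proof.** It suffices to treat $r=1$. Let $c\cdot x\le b$ be valid for $P$, with $c$ integral, and put $b'=b-c\cdot\mathbf 1_T\ge0$. Let $0\le y\le\frac\eta2\mathbf 1_U$. If $c\le0$ on $U$, then $c\cdot y\le0\le\lfloor b'\rfloor$. Otherwise $b'\ge1$, because $T\cup\{i\}$ is stable for each $i\in U$. Since $\mathbf 1_T+2y\in P$, we get $c\cdot y\le b'/2\le\lfloor b'\rfloor$. $\square$

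Given an ellipsoid (2), let $\beta(U)$ be the least $\beta\ge0$ such that $y^TQy\le\beta\sum_i\lambda_iy_i^2$ for all $y$ supported on $U$. It is finite, because $\lambda_i=0$ forces row $i$ of $Q$ to vanish. If $U$ is stable, then $\beta(U)\le1$.

**Lemma 2** *For disjoint sets, $\beta(U_1\cup U_2)\le\beta(U_1)+\beta(U_2)$. If $\beta(U)\le1/\eta$, then the ellipsoid contains the $\eta$-box at $(T,U)$.*

**Proof.** The first claim follows from the triangle inequality for the seminorm $\sqrt{y^TQy}$ and the Cauchy–Schwarz inequality. For the second, let $x=\mathbf 1_T+y$ be in the box. No edge joins $T$ to $T\cup U$, so
$$x^TQx-\lambda\cdot x=y^TQy-\lambda\cdot y\le\sum_i\lambda_iy_i(y_i/\eta-1)\le0.\qquad\square$$

Let $B$ be the centred adjacency matrix of $G$. Its entries are $1-p$ on edges, $-p$ on non-edges and $0$ on the diagonal. Parts (a) and (c) of the next lemma follow [14] and [8], respectively.

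**Lemma 3** *Suppose that $\|B[U]\|\le\Lambda$, where $\Lambda\ge1$. Then:*

*(a) $\theta(G[U])\le3D\Lambda$;*

*(b) $\beta(U)\le3\Lambda$ for every ellipsoid;*

*(c) if $T$ is stable and $U\subseteq F(T)$, then $N_+^r(\mathrm{TH}(G))$ contains the $2^{-r}/(3\Lambda)$-box at $(T,U)$.*

**Proof.** (a) Let $(x,X)$ be an optimal solution of (1) for $G[U]$, with value $\theta$. The trace of $X$ is $\theta$, and its entries sum to at least $\theta^2$. Hence
$$-\Lambda\theta\le\operatorname{tr}(B[U]X)\le-p(\theta^2-\theta),$$
which gives $\theta\le1+\Lambda/p\le3D\Lambda$.

(b) The matrix $Z=2\Lambda I-B[U]/(1-p)$ is psd. It has entries $2\Lambda$ on the diagonal, $-1$ on edges and $p/(1-p)$ on non-edges. Its entrywise product with $Q[U]$ is psd, and equals $(2\Lambda+1)\operatorname{Diag}(\lambda)[U]-Q[U]$.

(c) Let $x=\mathbf 1_T+y$ be in the box. Pad $Z$ with zeros, and set
$$X=xx^T+\operatorname{Diag}(y)Z\operatorname{Diag}(y)+\operatorname{Diag}\big(y_i-(2\Lambda+1)y_i^2\big).$$
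The last two terms are psd, and $X$ satisfies (1). This settles $r=0$.

For $r\ge1$ we use induction, noting that the norm bound passes to subsets of $U$. If $x_i\in\{0,1\}$, the conditions on column $i$ require only that $x\in N_+^{r-1}(\mathrm{TH}(G))$. Otherwise $0<y_i\le1/3$, and $X_{ij}=y_iy_j/(1-p)$ for each $j\in U\cap F(\{i\})$. Therefore
$$X_i/y_i=\mathbf 1_{T\cup\{i\}}+y',\qquad (x-X_i)/(1-y_i)=\mathbf 1_T+y'',$$
where $0\le y',y''\le2y$ and $y'$ is supported on $U\cap F(\{i\})$. Both points lie in $N_+^{r-1}(\mathrm{TH}(G))$ by the induction hypothesis. $\square$

### 4.2 Uniform sets

A branching rule can choose which vertices remain free. We therefore need estimates that hold for all subsets of a given set.

**Definition 1** *Let $L\ge1$. A set $W\subseteq V$ is "$L$-uniform" if every $U\subseteq W$ with $|U|\ge D$ satisfies*
$$\|B[U]\|_{\infty\to1}\le L|U|\sqrt{|U|/D}.$$

Taking both sign vectors to be all-ones shows that, for such a $U$,
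$$\text{the average degree of }G[U]\text{ is at most }|U|/D+L\sqrt{|U|/D}.\tag{4}$$

**Lemma 4** *A fixed set of at most $h$ vertices is $L$-uniform with probability at least $1-2e^{-LD/4}$, provided that $h\ge D$ and $L\ge12\ln(4eh/D)$.*

**Proof.** Fix a subset $U$ of size $u\ge D$ and two sign vectors $y,z$. Then $y^TB[U]z$ is a sum of independent centred variables, each at most $2$ in absolute value, with total variance at most $2u^2/D$. By Bernstein's inequality, it exceeds $Lu\sqrt{u/D}$ with probability at most
$$\exp\big(-\min\{L^2u/8,\ 3Lu/8\}\big)\le e^{-Lu/3}.$$
There are at most $(4eh/D)^u\le e^{Lu/12}$ choices of $(U,y,z)$. Summing over $u\ge D$ completes the proof. $\square$

**Lemma 5** *Let $W$ be $L$-uniform.*

*(a) Every $U\subseteq W$ with $|U|\ge D$ has a subset $U'$ with $|U'|\ge|U|/2$ and $\|B[U']\|\le4L\sqrt{|U|/D}$.*

*(b) Every $U\subseteq W$ satisfies $\theta(G[U])\le43L\sqrt{D|U|}$.*

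*(c) There is a set $W^*\subseteq W$ with $|W^*|<D$ such that every clique in $W\setminus W^*$ has at most $9L^2$ vertices, and*
$$\beta(U)\le5L+42L\sqrt{|U|/D}$$
*for every ellipsoid and every $U\subseteq W\setminus W^*$.*

**Proof.** Part (a) is immediate from Theorem 2.

Apply (a) to $U$, remove the subset found, and repeat until fewer than $D$ vertices remain. This partitions $U$ into a remainder $U_0$ and sets $U_1,U_2,\dots$ with $\|B[U_j]\|\le\Lambda_j$, where $\Lambda_j\ge1$ and
$$\sum_{j\ge1}\Lambda_j\le4L\sqrt{|U|/D}\,\sum_{j\ge0}2^{-j/2}\le14L\sqrt{|U|/D}.$$
The theta number is subadditive over a partition, and $|U_0|\le\sqrt{D|U|}$. So (b) follows from Lemma 3(a).

For (c), let $W^*$ be the union of all subsets of $W$ that have size less than $D$ and induce a graph of minimum degree at least $4L$. If $|W^*|\ge D$, then adding these subsets one at a time produces a set with size in $[D,2D)$ and minimum degree at least $4L$. This contradicts (4).

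Every subset of $W\setminus W^*$ of size less than $D$ can now be greedily coloured with at most $5L$ colours. Thus $\beta(U_0)\le5L$, and the bound on $\beta(U)$ follows from Lemmas 2 and 3(b). Likewise, a clique in $W\setminus W^*$ of size $u<D$ has $u\le5L$. For a clique of size $u\ge D$, uniformity gives $(1-p)(u-1)\le L\sqrt u$, and hence $u\le9L^2$. $\square$

## 5 Counting Nodes

In the rest of the paper, $1.8\,\ell\le\kappa\le d^\gamma$ with $\gamma<1/2$, and $L=\ln^3\kappa$. Inequalities are asserted for large $n$. By Lemma 4, a fixed set of at most $D\kappa^5$ vertices fails to be $L$-uniform with probability at most $2e^{-LD/4}$. We often use the estimate
$$\binom hj\le(h/D)^j\qquad(j\ge eD).\tag{5}$$

### 5.1 The number of stable sets

Let
$$\nu_j=\binom nje^{-qj(j-1)/2},\qquad\nu=\sum_j\nu_j,\qquad m_j=ne^{-qj}.$$
Thus $\nu_j$ is the expected number of stable $j$-sets, and $m_j$ is roughly the expected size of $F(T)$ when $|T|=j$.

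**Lemma 6** *If $t\ge0$ is an integer and $m_t=D\ell w$ with $w\to\infty$, then*
$$\ln(\nu/\nu_t)=(\tfrac12+o(1))D\ln^2w\qquad\text{and}\qquad\sum_{j\le t}\nu_j\le2\nu_t.$$
*Moreover, $\sum_{j\ge2\kappa D/3}\nu_j\le\nu e^{-\Omega(D\kappa^2)}$.*

**Proof.** Let
$$g_j=\ln\frac{\nu_{j+1}}{\nu_j}=\ln\frac{n-j}{j+1}-qj.$$
This sequence decreases by at least $q$ at each step. If $j_0$ maximises $\nu_j$, it follows that
$$\nu_{j_0\pm i}\le\nu_{j_0}e^{-qi(i-1)/2},\tag{6}$$
and so $\nu=O(D)\,\nu_{j_0}$. For $j$ of order $D\ell$, we have $g_j=\ln(m_j/(D\ell))+O(1)$. Hence $m_{j_0}=\Theta(D\ell)$, $j_0\le D\ell$ and $j_0-t=D\ln w+O(D)$.

For $0\le j<j_0$,
$$g_j=q(j_0-j)+\ln\frac{j_0}{j+1}+O(1).$$
The logarithmic terms are non-negative and decreasing. Their mean over $0\le j<j_0$ is at most $1$, so the same holds over $t\le j<j_0$. Summing over the latter range gives
$$\ln(\nu_{j_0}/\nu_t)=\tfrac12D\ln^2w+O(D\ln w),$$
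which proves the first claim. The second holds because $g_j\ge\ln2$ for $j<t$. The last follows from (6), since $j\ge2\kappa D/3$ implies $j-j_0\ge\kappa D/9$. $\square$

**Lemma 7** *If $m_t\ge4D\ell$, then whp $G$ has at least $\frac12e^{-4D}\nu_t$ stable $t$-sets.*

**Proof.** Run the random greedy algorithm, which chooses $v_{i+1}$ uniformly from $F_i=F(\{v_1,\dots,v_i\})$, and expose edges as they are needed. At each step, toss for every vertex an independent coin with success probability $e^{-q}$. For a vertex that is still available, success means that it is not adjacent to the vertex just chosen. The other coins are dummies.

The number $z_i$ of vertices whose first $i$ coins all succeed is binomial with mean $m_i$, and $|F_i|\ge z_i-i$. Put $\delta_i=\frac14e^{-q(t-i)/4}$. By Chebyshev's inequality, the probability that $z_i<(1-\delta_i)m_i$ for some $i<t$ is at most
$$\sum_{i<t}\frac1{\delta_i^2m_i}\le\frac{32D}{m_t}=o(1).$$
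Also, $i\le D\ell\le\delta_im_i$ and $\sum_{i<t}\delta_i\le D$. So whp the algorithm makes $t$ choices, and
$$\prod_{i<t}|F_i|\ \ge\ \prod_{i<t}(1-2\delta_i)m_i\ \ge\ e^{-4D}\,t!\,\nu_t.$$

By Markov's inequality, whp $G$ is such that this event has conditional probability at least $1/2$. Given $G$, each sequence $(v_1,\dots,v_t)$ in the event has probability at most $e^{4D}/(t!\,\nu_t)$. Each stable set accounts for at most $t!$ sequences, and the result follows. $\square$

Apply Lemmas 6 and 7 with $w$ of order $\ln\kappa$, and use Markov's inequality in the other direction. This shows that whp
$$\ln i(G)=\ln\nu+o(D\ln^2\kappa).\tag{7}$$
Lemma 6 with $t=0$ gives $\ln\nu=(\frac12+o(1))D\ell^2$.

### 5.2 Small trees

Let $\rho=\rho(n)$ satisfy $\kappa\le\rho\le\kappa^2$. Informally, $D\rho$ is the largest number of free vertices at which the relaxation can close a node. We will take $\rho=\kappa$ for LP, $\rho=\kappa\sqrt s$ for ellipsoids, and $\rho=\kappa^2$ for SDP. Fix $0<\epsilon\le1/4$ with $(2+3\epsilon)\gamma<1$.

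Call a node $(T,R)$ *easy* if $|T|\le2\kappa D/3$, $|R|\le D\rho\kappa^{-\epsilon}$ and $R$ is $L$-uniform.

**Proposition 1** *Whp there is a tree with at most $\nu\exp(-(\frac12-3\epsilon)D\ln^2\rho)$ leaves, each of which is easy or has no free vertices.*

**Proof.** Let $V=\{1,\dots,n\}$. Always branch on the first free vertex, and stop when the node is easy or has no free vertices. An internal node $(T,R)$ with branching vertex $v$ determines the stable set $S=T\cup\{v\}$. Conversely, $S$ determines the node, since $v=\max S$ and $R=\{u\in F(T):u\ge v\}$.

Write $j=|T|$ and $h=D\rho\kappa^{-\epsilon}$. Let $j_1$ be the largest integer with $m_{j_1}\ge D\ell\rho\kappa^{-2\epsilon}$. Since $\rho\le d^{2\gamma}$, we have $j_1=\Omega(D\ell)$. We bound the expected number of internal nodes in four cases.

1. *$j\le j_1$.* By Lemma 6, the expected number is at most
$$2\nu_{j_1+1}\le\nu\exp\big(-(\tfrac12-2\epsilon-o(1))D\ln^2\rho\big).$$

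2. *$j>2\kappa D/3$.* By Lemma 6, it is at most $\nu e^{-\Omega(D\kappa^2)}$.

3. *$j>j_1$ and $(n-v)e^{-qj}\ge h/2$.* Here $(n-v)/n\ge h/(2m_j)\ge\kappa^\epsilon/(2\ell)$. The proportion of $(j+1)$-sets whose last element is this small is at most $\exp(-j\kappa^\epsilon/(2\ell))$. The expected number is thus at most $\nu e^{-\Omega(D\kappa^\epsilon)}$.

4. *All other sets.* Given that $S$ is stable, $|R|-1$ is binomial with mean less than $h/2$, and the pairs inside $R$ are still unexposed. By Chernoff's bound and Lemma 4, the node fails to be easy with probability at most $e^{-\Omega(h)}+2e^{-LD/4}$.

Each of $\kappa^2$, $\kappa^\epsilon$, $h/D$ and $L$ grows faster than $\ln^2\rho$. The bound in case 1 therefore dominates, and Markov's inequality completes the proof. $\square$

### 5.3 Large trees

Let $t$ be the largest integer with $m_t\ge D\ell\rho\kappa^{3\epsilon}$, and set
$$m=m_t,\qquad a=\lceil\epsilon D\ln\kappa\rceil,\qquad\Phi=\nu_t\,\kappa^{-2a}.$$
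Then $m\le2D\ell\rho\kappa^{3\epsilon}$, $t\ge1$ and $t+a\le D\ell$. By Lemma 6,
$$\Phi\ge\nu\exp\big(-(\tfrac12+7\epsilon)D\ln^2\rho\big).\tag{8}$$

Call a stable $t$-set $T$ *typical* if $|F(T)|\le2m$ and $F(T)$ is $L$-uniform. The next result says that no branching rule can avoid reaching many typical sets while many vertices are still free.

**Proposition 2** *Whp the following holds for every relaxation $P$ and every $k\ge\alpha(G)$. Suppose that, for all but at most $\Phi$ typical sets $T$, every node $(T,R)$ with $|R|\ge D\rho\kappa^\epsilon$ has bound at least $k+1$. Then $\tau(P,k)\ge\Phi$.*

**Proof.** We first record three properties that $G$ has whp.

(i) There are at most $2^a\nu_t$ stable $t$-sets. This is Markov's inequality.

(ii) At most $\Phi$ stable $t$-sets with $|F(T)|\le2m$ fail to be typical. Indeed, once the pairs meeting $T$ are exposed, those inside $F(T)$ are still unexposed. So the expected number of such sets is at most $2e^{-LD/4}\nu_t=o(\Phi)$.

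(iii) Let $\mathcal S$ be the family of stable $(t+a)$-sets all of whose $t$-subsets satisfy $|F(T)|\le2m$. Then
$$|\mathcal S|\ge2^{-a}\nu_{t+a}\ge\nu_t(\rho\kappa^{2\epsilon}/4)^a.\tag{9}$$
For the first inequality, (5) and Chernoff's bound show that the expected number of stable $(t+a)$-sets outside $\mathcal S$ is at most $\nu_{t+a}\ell^ae^{-\Omega(m)}=\nu_{t+a}e^{-\Omega(D\kappa)}$. Now apply Lemma 7 to $t+a$, noting that $a/D\to\infty$. The second inequality holds because $\nu_{j+1}/\nu_j\ge m\kappa^{-\epsilon}/(2D\ell)$ for $t\le j<t+a$.

Take any tree whose leaves have bound less than $k+1$, and extend it arbitrarily until no leaf has a free vertex. Each stable set $T$ defines a path in the extended tree, which takes the one-branch exactly at the vertices of $T$. Every node with first component $T$ lies on this path. Let $(T,R_T)$ be the first of them.

The path of a set $S\in\mathcal S$ first has $t$ variables fixed to one at some node $(T,R_T)$, and then $S\setminus T\subseteq R_T$. By (5),
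$$|\mathcal S|\le\sum_T\binom{|R_T|}a\le\sum_T(|R_T|/D)^a,$$
where the sums are over stable $t$-sets with $|F(T)|\le2m$.

By (i), the terms with $|R_T|<D\rho\kappa^\epsilon$ total at most $\nu_t(2\rho\kappa^\epsilon)^a$, which is less than half of the right-hand side of (9). Each other term is at most $(4\ell\rho\kappa^{3\epsilon})^a$. So the number of other terms is at least
$$\tfrac12\nu_t(16\,\ell\kappa^\epsilon)^{-a}\ge3\Phi.$$

By (ii) and the hypothesis, at least $\Phi$ of the corresponding nodes have bound at least $k+1$. Such a node is neither a leaf of the original tree nor a descendant of one. The original tree thus has at least $\Phi$ internal nodes, and hence at least $\Phi$ leaves. $\square$

### 5.4 Proof of Theorem 3

By (7), (8) and the two propositions, letting $\epsilon\to0$, the saving is $(\frac12+o(1))D\ln^2\rho$ provided that:

- every easy node has bound at most $\kappa D$;
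- with at most $\Phi$ exceptions, each typical $T$ has bound at least $2\kappa D+1$ at all nodes $(T,R)$ with $|R|\ge D\rho\kappa^\epsilon$.

Here we use the fact that a node without free vertices has bound at most $\alpha(G)\le k$. In checking the two conditions, recall that $L=\kappa^{o(1)}$.

(a) Take $\rho=\kappa$. An easy node has bound at most $|T|+|R|\le\kappa D$.

Now let $T$ be typical and $|R|\ge D\kappa^{1+\epsilon}$. Put $U=R\setminus F(T)^*$, so that $|U|\ge|R|/2$. By Lemma 5(c), $\mathrm{QSTAB}(G)$ contains the $1/(9L^2)$-box at $(T,U)$. By Lemma 1, the bound is at least $2^{-r}D\kappa^{1+\epsilon}/(18L^2)$, which exceeds $2\kappa D+1$.

(b) Take $\rho=\kappa^2$. By Lemma 5(b), an easy node has bound at most
$$2\kappa D/3+43LD\kappa^{1-\epsilon/2}\le\kappa D.$$

Now let $T$ be typical and $|R|\ge D\kappa^{2+\epsilon}$. Lemma 5(a) gives a set $U\subseteq R$ with $|U|\ge|R|/2$ and $\|B[U]\|\le\Lambda=4L\sqrt{|R|/D}$. By Lemmas 3(c) and 1, the bound is at least
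$$\frac{4^{-r}|U|}{3\Lambda}\ge\frac{4^{-r}D\kappa^{1+\epsilon/2}}{24L}>2\kappa D+1.\qquad\square$$

## 6 On Families of Ellipsoids

The difficulty in Theorem 4 is that the ellipsoids depend on $G$, so we cannot treat the subproblems as independent of them. We show that an ellipsoid has few large coefficients in each row, and that it can close a large typical node only if the node contains many of them. We then count such nodes, simultaneously for all possible positions of the large coefficients.

Let $\xi=\min\{\delta/5,\,1/100\}$ and $\gamma=\xi/50$. We use the notation of Section 5 with $\rho=\kappa\sqrt s\le\kappa^{3/2}$. Then
$$\kappa^{25}\le d^{\xi/2},\qquad 3D\ell^2\le m\le D\kappa^4,\qquad qt\ge0.99\,\ell.$$

### 6.1 Heavy edges

By Lemma 4, $V$ is whp $\ell^2$-uniform. Assume this, and let $V^*$ be the set given by Lemma 5(c). For a given ellipsoid, call an edge $\{i,j\}$ of $G-V^*$ *heavy* if $|Q_{ij}|>\kappa^{-3}\sqrt{\lambda_i\lambda_j}$.

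**Lemma 8** *For every ellipsoid, each vertex lies in at most $\kappa^{17}$ heavy edges.*

**Proof.** Let $i$ lie in a heavy edge, and let $W$ consist of $i$ and its neighbours along heavy edges. Then $\lambda>0$ on $W$. The matrix $C$ with entries $Q_{jj'}/\sqrt{\lambda_j\lambda_{j'}}$, for $j,j'\in W$, is psd, has unit diagonal, and has largest eigenvalue $\beta(W)$. By Lemma 5(c),
$$\kappa^{-6}|W|\le(C^2)_{ii}\le\beta(W)\le47\ell^2\sqrt{|W|}.$$
Hence $|W|\le47^2\ell^4\kappa^{12}\le\kappa^{17}$. $\square$

### 6.2 Nodes that contain many heavy edges

Call a subgraph $H$ of $G$ *thin* if its maximum degree is at most $\kappa^{17}$. Such a subgraph has at most $Dd^{1.01}$ edges. Let $f_H(u)$ be the number of stable $t$-sets $T$ for which $F(T)$ contains $u$ disjoint edges of $H$.

We first note that whp
$$|F(W)|\le3\max\{m_{|W|},\,m\}\qquad\text{whenever }|W|\le2D\ell.\tag{10}$$
Indeed, $|F(W)|$ is binomial with mean at most $m_{|W|}$, so it exceeds $2m_{|W|}+3D\ell^2$ with probability at most $e^{-3D\ell^2}$. There are at most $e^{2D\ell^2}$ sets $W$ to consider.

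**Lemma 9** *Whp, every thin $H$ satisfies $f_H(u)\le\nu_t\,d^{\,2D-u/2}$ for all integers $u$ with $eD\le u\le D\ell/20$.*

**Proof.** By (5), there are at most $d^{1.01u}$ ways to choose the $u$ edges. Let $W$ be the set of their ends. Then $T\subseteq F(W)$. Choosing the vertices of $T$ one at a time and applying (10), the number of possible sets $T$ is at most
$$\frac1{t!}\prod_{i<t}3\max\{m_{i+2u},m_t\}\ \le\ 3^t\,e^{-2qu(t-2u)}\,\frac1{t!}\prod_{i<t}m_i.$$
We have $\prod_{i<t}m_i/t!\le e^{t^2/n}\nu_t$ and $3^te^{t^2/n}\le d^{2D}$. Also, $q(t-2u)\ge0.89\,\ell$. Hence $f_H(u)\le\nu_td^{\,2D+1.01u-1.78u}$. $\square$

Lemma 9 can handle a small power of $i(G)$ ellipsoids. To reach $i(G)^{1-\delta}$, we need a much smaller count. We obtain it by an encoding argument in the spirit of Kleitman and Winston [15]. Set
$$u_0=\lceil7D\ell/\xi\rceil,\qquad u_1=(\lceil3/\xi\rceil+1)\,u_0.$$

**Lemma 10** *Whp, every thin $H$ satisfies $f_H(u_1)\le\exp(3\xi D\ell^2)$.*

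**Proof.** *Step 1: a property of $G$.* Consider an integer $h$ and a set $Y\subseteq E$ such that
$$\xi D\ell\le h\le D\ell,\qquad D\le|Y|\le De^{1.5qh}.\tag{11}$$
A *block* consists of an $h$-set $T'$ and $u_0$ disjoint edges of $Y$ that lie in $F(T')$. It *covers* the $2u_0h$ pairs formed by a vertex of $T'$ and an end of one of these edges. All covered pairs are non-edges. A sequence of blocks is *fresh* if each block covers at least $1.8u_0h$ pairs not covered by its predecessors.

We claim that whp, for all $h$ and $Y$ satisfying (11), every fresh sequence has fewer than $|Y|/D$ blocks. Fix $h$ and $y=|Y|$. The expected number of choices of $Y$ together with a fresh sequence of length $\lceil y/D\rceil$ is at most
$$\binom{n^2}yp^y\left[\binom nh\binom y{u_0}e^{-1.8qu_0h}\right]^{\lceil y/D\rceil}.$$
The factor before the bracket is at most $(ed^2)^y$. By (5) and (11), the bracket is at most
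$$\exp(D\ell^2-0.3qu_0h)\le\exp(-D\ell^2).$$
The expectation is therefore at most $e^{-\ell^2y/2}$. Summing over $y\ge D$ and over $h$ proves the claim.

For each $(h,Y)$ satisfying (11), fix a maximal fresh sequence, and let $\Gamma$ be the graph formed by the pairs that it covers. Then $\Gamma$ has $O(|Y|D\ell^2)$ edges. Call an edge of $Y$ *crowded* if one of its ends has degree more than $Dd^\xi$ in $\Gamma$. If $Y$ lies in a thin subgraph, the number of crowded edges is at most
$$\kappa^{17}\cdot O(|Y|\ell^2d^{-\xi})\le|Y|d^{-\xi/2}.\tag{12}$$

*Step 2: the encoding.* Fix a thin $H$ and a set $T$ counted by $f_H(u_1)$. We maintain a subset $T_0\subseteq T$, a set $Y$ of edges of $H$ inside $F(T_0)$, and an integer $j\ge1$, such that $F(T)$ contains $ju_0$ disjoint edges of $Y$. Initially, $T_0=\emptyset$, $Y=E(H)$ and $j=\lceil3/\xi\rceil+1$. We stop as soon as $h=|T\setminus T_0|$ is less than $\xi D\ell$.

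Until then, (11) holds. Indeed, $|Y|\ge u_0\ge D$, and (10) gives
$$|Y|\le\kappa^{17}\cdot3me^{qh}\le De^{1.5qh}.$$
Let $\Gamma$ be the graph fixed for $(h,Y)$. We make one of two moves.

1. If at least $(j-1)u_0$ of the $ju_0$ disjoint edges are crowded, replace $Y$ by its crowded edges and decrease $j$ by one.

2. Otherwise, $u_0$ of these edges are not crowded, and they form a block with $T\setminus T_0$. By maximality, more than a tenth of the pairs covered by this block lie in $\Gamma$. So some end $w$ has more than $h/10$ neighbours in $T\setminus T_0$ in the graph $\Gamma$, and at most $Dd^\xi$ neighbours in all. Add those that lie in $T\setminus T_0$ to $T_0$, and keep only the edges of $Y$ inside the new $F(T_0)$.

By (12), after $\lceil3/\xi\rceil$ moves of the first kind we would have $j=1$ and $|Y|<D$, which is impossible. Each move of the second kind multiplies $h$ by at most $0.9$. So the process stops after a bounded number of moves.

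*Step 3: counting the encodings.* Given $G$ and $H$, we can recover $T$ from the kinds of the moves, the vertices $w$, the sets added to $T_0$, and the final set $T\setminus T_0$. The kinds, the vertices $w$ and the sizes of the added sets have $n^{O(1)}$ possibilities in total. An added set of size $h'$ has at most $d^{\xi h'}$ possibilities, by (5), since $h'>\xi D\ell/10\ge eD$. These sizes sum to at most $D\ell$. The final set has at most $d^{\xi D\ell}$ possibilities. Since $\ln n\le D\ell$, we conclude that
$$f_H(u_1)\le n^{O(1)}d^{2\xi D\ell}\le\exp(3\xi D\ell^2).\qquad\square$$

### 6.3 Proof of Theorem 4

We verify the first condition of Subsection 5.4 for one family, and the second for every family.

*A good family.* If $s<3$, the empty family suffices, by Theorem 3(a). Otherwise, let $b=\lfloor sD\rfloor$. For each $b$-set $U$, take an optimal ellipsoid for $G[U]$ and pad its matrix with zeros. By Theorem 1, it implies that $\sum_{i\in U}x_i\le\theta(G[U])$. The number of ellipsoids is at most $(ed/s)^{sD}\le d^{sD}$.

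At an easy node, split $R$ into $b$-sets and a remainder of size less than $b\le\kappa D/3.6$. By Lemma 5(b), the bound is at most
$$\frac{2\kappa D}3+\frac{\kappa D}{3.6}+43L|R|\sqrt{D/b}\ \le\ \frac{17}{18}\kappa D+61LD\kappa^{1-\epsilon}\ \le\ \kappa D.$$

*No better family.* Assume that $G$ has the properties in Proposition 2 and Lemmas 8–10, and let $\mathcal E$ be any family of at most $d^{sD}$ ellipsoids. Set
$$u=\begin{cases}\lceil(6s+\ln\kappa)D\rceil&\text{if }s\le\ell/200,\\ u_1&\text{otherwise.}\end{cases}$$
In both cases, $2u\le sLD$. Call a stable $t$-set $T$ *exceptional* if $F(T)$ contains $u$ disjoint edges that are heavy for one and the same member of $\mathcal E$.

If $s\le\ell/200$, Lemmas 8 and 9 bound the number of exceptional sets by
$$\nu_t\,d^{\,sD+2D-u/2}\le\nu_t\,d^{-(D/2)\ln\kappa}\le\Phi.$$
Otherwise, Lemmas 8 and 10 bound it by $\exp((\frac12-\delta+3\xi)D\ell^2)$. This is also at most $\Phi$, because (8) gives $\Phi\ge\exp((\frac12-\xi)D\ell^2)$.

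Now let $T$ be typical and not exceptional, and let $(T,R)$ be a node with $|R|\ge D\rho\kappa^\epsilon$. Shrinking $R$ cannot increase the bound, so we may assume that $|R|=\lceil D\rho\kappa^\epsilon\rceil\le D\kappa^2$. By (4), the average degree of $G[R]$ is at most $2\kappa^2$. Delete from $R$ the vertices of degree more than $8\kappa^2$ in $G[R]$, together with those in $V^*$ and $F(T)^*$. The remaining set $U$ has $|U|\ge|R|/2$.

Consider any ellipsoid in $\mathcal E$. Let $W$ be the set of ends of a maximal collection of disjoint heavy edges in $U$. Then $|W|<2u\le sLD$, and Lemma 5(c), applied to $F(T)$, gives
$$\beta(W)\le5L+42L\sqrt{sL}.$$
The set $U\setminus W$ contains no heavy edge, and its degrees are at most $8\kappa^2$. Hence $\beta(U\setminus W)\le1+8\kappa^2\kappa^{-3}\le2$. By Lemma 2, $\beta(U)\le9L^2\sqrt s$.

Although $W$ depends on the ellipsoid, $U$ does not. By Lemma 2, every member of $\mathcal E$ contains the $1/(9L^2\sqrt s)$-box at $(T,U)$. So does $\mathrm{QSTAB}(G)$, by Lemma 5(c). By Lemma 1, the bound given by $P_{\mathcal E}^{(r)}$ is at least
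$$\frac{2^{-r}|U|}{9L^2\sqrt s}\ge\frac{2^{-r}D\kappa^{1+\epsilon}}{18L^2}>2\kappa D+1,$$
as required. $\square$

## 7 Concluding Remarks

On random graphs, and with branching on variables, matching the theta bound at the root does not give the asymptotic saving of SDP-based branch-and-bound. That saving arises deep in the tree. When proving optimality, Proposition 1 needs the theta number only at nodes with $O(D\ell^2)$ free vertices, a vanishing fraction of the graph. Of the two extensions proposed in [11], our results therefore favour recomputing the ellipsoid, and they suggest doing so on small subproblems.

The results are asymptotic, and they do not conflict with the speed-ups reported in [11] for graphs with a few hundred vertices. They also leave several questions open:

- Do the constants change if one allows general disjunctions, or the reuse of solved subproblems?
- Does any fixed level of the Lasserre hierarchy give a constant larger than $2$?
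- How does the constant rise from $9/8$ to $2$ in the remaining range, where the number of ellipsoids is $i(G)^{1-o(1)}$? One optimal ellipsoid for each leaf of the SDP tree is enough to reach $2$.
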